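# Joint Covariance Estimation without the Partition (Minimax Rates for Bounded Rank, Conditioning and Misalignment)

Claude

*Autonomous unpublished manuscript*

Suppose we observe n independent Gaussian vectors

$$Y_i\sim\mathcal N_p(0,\ \Sigma_0+\Sigma_k+\sigma^2I),\qquad i\in V_k,\ k\in[K].$$

Here $\Sigma_0=U_0\Lambda_0U_0^T$ is shared by all groups and has rank $r_0$, while $\Sigma_k=U_k\Lambda_kU_k^T$ belongs to group $k$ and has rank $r_k$. The sets $V_k$ partition $[n]$. Their sizes $n_k$ may be unequal, and may be one or zero.

We want to estimate the column space of $U_0$ **when the partition is not observed**.

Let $\lambda\sigma^2$ be a lower bound on the shared eigenvalues, and let

$$\delta=\frac1\lambda\sqrt{\frac{p(1+\lambda)}n}$$

be the rate of ordinary PCA with $n$ observations. We assume that all ranks are at most $r$, that all signal eigenvalues are at most $\kappa\lambda\sigma^2$, and that the group-specific subspaces are $\theta$-misaligned in the sense of (1). **The numbers $r,\kappa,\theta$ are treated as constants.** We obtain the following minimax rates, with no logarithmic factors. The lower bounds require $\kappa\ge2$, $\theta\le1/14$, $p\ge r_0+6$, and $n$ larger than a constant.

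| Signal strength | Groups | Minimax rate (capped at 1) |
|---|---|---|
| $1\le\lambda\le p$ | any $K\ge2$ | $\delta$ |
| $CK\sqrt{p/n}\le\lambda\le1$ | any $K\ge2$ | $\delta+\lambda^{-2}\sqrt{(K\wedge p)/n}$ |
| $\lambda\le1\wedge cK\sqrt{p/n}$ | any $K\ge2$ | $\lambda^{-2}\sqrt{p/n}$ |
| $\lambda>p$ | bounded $K\ge2$, all $\Lambda_k\succeq\lambda\sigma^2I$ | $\delta$ |
| $\lambda>p$ | $K\ge n$, $r\ge3$ | $n^{-1/2}$ |

In the first row the missing partition costs only a constant factor, however many groups there are. For weak signals it creates a new term, whose dimension jumps from $K\wedge p$ to $p$ at $\lambda\asymp K\sqrt{p/n}$.

The model is that of Hu (2023). Theorem 2.1 there states the rate $\lambda^{-1}\sqrt{p/n}$ for a given, balanced partition with all $\Lambda_k\succeq\lambda\sigma^2I$, and unknown partitions are left as an extension. That rate agrees with $\delta$ for $\lambda\lesssim1$. It cannot hold uniformly for large $\lambda$, by Theorem 3.1(a) below.

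Hu's Algorithm 1 is the AJIVE method of Feng et al. (2018). Sharper analyses, in the related model with fixed loadings, are due to Yang and Ma (2025) and Li and Lyu (2025). Song et al. (2026) give a minimax optimal method for two groups. All three use the partition and need every group to exceed its own spectral threshold, which here means $n_k\gtrsim p(1+\lambda)/\lambda^2$. The covariance methods of Shi and Al Kontar (2024) and Yoon et al. (2026) also use the partition. We need neither the partition nor a minimum group size. In exchange, we rely on Gaussian factor scores and do not seek the sharp dependence on $r,\kappa,\theta$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. The matrix $\mathrm{Eig}_j(\cdot)$ holds orthonormal eigenvectors for the $j$ largest eigenvalues. For a projector $\Pi$, put $\Pi^\perp=I-\Pi$. The group of observation $i$ is $z_i$, and $\mathrm{ave}_S$ is the average over $i\in S$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $r,\kappa,\theta$.

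## 1 Identifiability

Fix a known $r_0\in[r]$ and define

$$\begin{aligned}\mathcal P=\Big\{(\Sigma_0,\{\Sigma_k\},\{V_k\}):\ &r_k\le r,\quad U_0^TU_k=0,\quad \lambda_{r_0}(\Sigma_0)\ge\lambda\sigma^2,\\ &\max_{0\le k\le K}\|\Sigma_k\|\le\kappa\lambda\sigma^2,\quad \Big\|\sum_{k=1}^K\frac{n_k}nU_kU_k^T\Big\|\le1-\theta\Big\}.\end{aligned}\tag{1}$$

The last condition is the misalignment condition of Shi and Al Kontar (2024), weighted by group size. It quantifies Hu's requirement that the group-specific subspaces have trivial intersection. No lower bound on $\Lambda_k$ is imposed for $k\ge1$. Let $\mathcal P^+\subset\mathcal P$ be the subclass in which all $\Lambda_k\succeq\lambda\sigma^2I$.

For $S\subset[n]$, put

$$\bar\Sigma_S=\mathrm{ave}_S\,\Sigma_{z_i},\qquad \Omega_S=\sigma^2I+\Sigma_0+\bar\Sigma_S,\qquad \Delta_i=\Sigma_{z_i}-\bar\Sigma_S .$$

For a symmetric matrix $A$, define the tensor $\mathcal W(A)_{abce}=A_{ab}A_{ce}+A_{ac}A_{be}+A_{ae}A_{bc}$. By Isserlis' formula, the pooled fourth cumulant is

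$$T_S:=\mathrm{ave}_S\,\mathbb EY_i^{\otimes4}-\mathcal W(\Omega_S)=\mathrm{ave}_S\,\mathcal W(\Delta_i).$$

Contracting its last two indices with a projector $\Pi$ gives

$$T_S(x,y,\Pi)=\mathrm{ave}_S\big[(x^T\Delta_iy)\,\mathrm{tr}(\Pi\Delta_i)+2x^T\Delta_i\Pi\Delta_iy\big].\tag{2}$$

Separating Gaussian directions from the others by higher moments is a classical idea in independent and non-Gaussian component analysis (Cardoso, 1989; Blanchard et al., 2006). In our model, misalignment forces enough non-Gaussianity.

**Theorem 1.1 (Identifiability).** *On $\mathcal P$, the pair $(\Omega_{[n]},T_{[n]})$ determines $\mathrm{col}(U_0)$. Moreover, let $\sigma=1$ and suppose $\|\mathrm{ave}_S\,U_{z_i}U_{z_i}^T\|\le1-\theta'$. Then every unit vector $x$ and orthogonal projector $\Pi$ satisfy*

$$2\theta'\|\bar\Sigma_Sx\|^2\le T_S(x,x,\Pi)+r\kappa\lambda\,T_S(x,x,x,x)^{1/2}+2\kappa\lambda\,\mathrm{tr}(\Pi^\perp\bar\Sigma_S).\tag{3}$$

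*Proof of Theorem 1.1.* We drop the subscript $S$ and write $P_i=U_{z_i}U_{z_i}^T$. Since $P_i^\perp\Delta_ix=-P_i^\perp\bar\Sigma x$,

$$\theta'\|\bar\Sigma x\|^2\le\mathrm{ave}\|\Delta_ix\|^2=\mathrm{ave}\|\Pi\Delta_ix\|^2+\mathrm{ave}\|\Pi^\perp\Delta_ix\|^2.$$

The last term is a variance, so it is at most $\mathrm{ave}\|\Pi^\perp\Sigma_{z_i}x\|^2\le\kappa\lambda\,\mathrm{tr}(\Pi^\perp\bar\Sigma)$. For the other term, use (2), the bound $|\mathrm{tr}(\Pi\Delta_i)|\le r\kappa\lambda$, and the identity $T(x,x,x,x)=3\,\mathrm{ave}(x^T\Delta_ix)^2$. Cauchy–Schwarz then gives (3).

Now take $S=[n]$ and let $\mathcal K=\{x:T(x,\cdot,\cdot,\cdot)=0\}$. After rescaling, (3) with $\Pi=I$ gives $\mathcal K\subset\ker\bar\Sigma$. Conversely, $\bar\Sigma x=0$ forces $\Sigma_{z_i}x=0$ for all $i$, so $\mathcal K=\ker\bar\Sigma\supset\mathrm{col}(U_0)$. On $\mathcal K$ we have $\Omega=\sigma^2I+\Sigma_0$, whose leading $r_0$-dimensional eigenspace is $\mathrm{col}(U_0)$. $\square$

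## 2 Guarantees for Algorithms 2 and 3

The matrix $\bar\Sigma$ can have large rank, but its trace is at most $r\kappa\lambda\sigma^2$. Hence only boundedly many of its eigenvectors can compete with $U_0$, whatever $K$ is. We keep these candidates and remove the wrong ones with a penalty based on (3). Put

$$m=p\wedge(r_0+\lceil2r\kappa\rceil),\qquad d_K=p\wedge(m+Kr),\qquad\gamma=\kappa(16r\kappa/\theta)^4.$$

**Algorithm 2.** The inputs are the data, the numbers $r_0,r,\kappa,\theta,\lambda\sigma^2$, and a dimension $d\in\{d_K,p\}$.

1. Assign each index independently and uniformly to $S_1$, $S_2$ or $S_3$. The third set is used only in Algorithm 3.
2. Compute $\hat\Omega=\mathrm{ave}_{S_1}Y_iY_i^T$. Let $\Pi$ project onto $\mathrm{Eig}_d(\hat\Omega)$, and let $W=\mathrm{Eig}_m(\hat\Omega)$ be its first $m$ columns.
3. For $i\in S_2$, set $X_i=W^TY_i$ and $q_i=\|\Pi Y_i\|^2$. With averages over $S_2$, compute
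$$G=\mathrm{ave}\,X_iX_i^T,\qquad\hat T=\mathrm{ave}\,X_i^{\otimes4}-\mathcal W(G),\qquad\hat M=\mathrm{ave}\,q_iX_iX_i^T-(\mathrm{ave}\,q_i)G-2G^2.$$
4. Define $\hat L:\mathbb R^m\to\mathbb R^{m^3+m}$ by $\hat Lx=(\hat T(x,\cdot,\cdot,\cdot),\hat Mx)$. Output
$$\hat U_0=W\,\mathrm{Eig}_{r_0}(\hat F),\qquad\hat F=G-\gamma(\lambda\sigma^2)^{-3}\hat L^T\hat L.$$

The cost is $O(np^2+p^3)$. With $d=p$, the algorithm does not use $K$. A lower bound on $\lambda\sigma^2$ that is accurate to a constant factor suffices, because the factor can be absorbed in $\kappa$.

**Theorem 2.1 (Guarantee for Algorithm 2).** *Let the parameters lie in $\mathcal P$ and let $t\ge1$. Suppose that either (i) $d=p$, or (ii) $d=d_K$ and $CtK\sqrt{p/n}\le\lambda\le1$. Then, with probability at least $1-Ce^{-t}$,*

$$\|\sin\Theta(\hat U_0,U_0)\|\le Ct^2\varepsilon_d,\qquad\varepsilon_d=\delta+\frac1{\lambda^2}\sqrt{\frac dn}+\frac1{\sqrt n}.$$

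*The constant $C$ does not depend on $n,p,K,\lambda$ or the group sizes.*

We use three standard facts. The probability bounds in (F2) and (F3) hold for $t\ge1$, outside an event of probability at most $2e^{-t}$.

* **(F1)** Let $A$ and $H$ be symmetric, with $H\succeq aI$ and $\lambda_{j+1}(A)\le a-g$ for some $g>0$. Let $Q$ have orthonormal columns, and let $P$ project onto $\mathrm{Eig}_j(A)$. Then $\|P^\perp Q\|\le\|AQ-QH\|/g$ (Davis and Kahan, 1970).
* **(F2)** A vector-valued polynomial $f$ of degree $k\le4$ in Gaussian variables satisfies $\|f-\mathbb Ef\|\lesssim t^{k/2}(\mathbb E\|f-\mathbb Ef\|^2)^{1/2}$. This is Gaussian hypercontractivity (Janson, 1997).
* **(F3)** If $A$ is fixed and $N$ is a standard Gaussian matrix with $k$ columns, then $\|AN\|\lesssim\|A\|_F+\|A\|\sqrt{k+t}$. The sample covariance of $n$ standard Gaussian vectors in $\mathbb R^p$ is within $O(\sqrt{(p+t)/n}+(p+t)/n)$ of $I$ (Vershynin, 2018).

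*Proof of Theorem 2.1.* Rescale so that $\sigma=1$, and put $\varepsilon=t^2\varepsilon_d$. We may assume that $\varepsilon$ is below a small constant, since the loss is at most one. We intersect a bounded number of events, each of probability at least $1-Ce^{-t}$.

**Step 1: the candidate space.** Apply Hoeffding's inequality for Euclidean vectors to the random split. It gives $|S_j|\asymp n$. It also shows that the averages of $\Sigma_{z_i}/\lambda$, of $U_{z_i}U_{z_i}^T$, and of the group indicator vectors over $S_j$ are within $O(\sqrt{t/n})$ of their averages over $[n]$. Condition on such a split. Then (3) holds on $S_2$ with $\theta'=\theta/2$. Below, $\bar\Sigma,\Omega,T$ refer to $S_2$.

Write $Y_i=s_i+g_i$, where $s_i\sim\mathcal N(0,\Sigma_0+\Sigma_{z_i})$ and $g_i\sim\mathcal N(0,I)$ are independent. Put $\hat\Gamma=\mathrm{ave}_{S_1}s_is_i^T$. By (F2), $\|\hat\Gamma-\mathbb E\hat\Gamma\|_F\lesssim t\lambda/\sqrt n$ and $\mathrm{tr}\,\hat\Gamma\lesssim\lambda$. Apply (F3) given the $s_i$, and use $p/n\le\lambda\delta^2\le\lambda\delta$. This gives

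$$\|\hat\Omega-I-\hat\Gamma\|\lesssim t\lambda\delta,\qquad\eta:=\|\hat\Omega-\Omega\|\lesssim t\lambda(\delta+n^{-1/2})\le\lambda\varepsilon.\tag{4}$$

If $m<p$, the bound $\mathrm{tr}\,\bar\Sigma\le r\kappa\lambda$ yields $\lambda_{m+1}(\Omega)\le1+\lambda_{m+1-r_0}(\bar\Sigma)\le1+\lambda/2$. Also $\Omega U_0=U_0(I+\Lambda_0)$. By (F1), and because $\mathrm{col}(W)$ is invariant under $\hat\Omega$,

$$\|(I-WW^T)U_0\|\lesssim\varepsilon,\qquad\|(I-WW^T)\Omega W\|\le\eta.\tag{5}$$

Both bounds are trivial if $m=p$.

Suppose $d=d_K<p$. Since $\mathrm{rank}(\Omega-I)\le d$, every unit $y$ with $\Pi y=0$ has $y^T\Omega y\le\lambda_{d+1}(\hat\Omega)+\eta\le1+2\eta$. As $\mathrm{rank}\,\bar\Sigma\le Kr$,

$$\mathrm{tr}(\Pi^\perp\bar\Sigma)\le2Kr\eta.\tag{6}$$

For $\lambda\le1$ we have $\eta\lesssim t\sqrt{p/n}$, and for $d=p$ we have $\Pi^\perp=0$. Thus in both cases (i) and (ii),

$$2\kappa\lambda\,\mathrm{tr}(\Pi^\perp\bar\Sigma)\le\theta\lambda^2/8.\tag{7}$$

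**Step 2: the cumulants.** Condition on the observations in $S_1$. Define

$$M=T(W\cdot,W\cdot,\Pi),\qquad Lx=\big(T(Wx,W\cdot,W\cdot,W\cdot),\,Mx\big).$$

Then $\|L\|\lesssim\lambda^2$, because $m$ is bounded.

Each coordinate of $X_i$ has $L^8$ norm $O(\sqrt{1+\lambda})$. The variable $q_i-d$ has mean $O(\lambda)$ and variance $O(d+\lambda^2)$, so its $L^4$ norm is $O(\sqrt d+\lambda)$. Replacing $q_i$ by $q_i-d$ does not change $\hat M$. The definition of $T$ gives

$$\mathrm{ave}\,\mathbb E[q_iX_iX_i^T]-(\mathrm{ave}\,\mathbb Eq_i)\,W^T\Omega W=M+2W^T\Omega\Pi\Omega W.$$

By (5) and $\Pi W=W$, we have $W^T\Omega\Pi\Omega W=(W^T\Omega W)^2+O(\eta^2)$. Applying (F2) to each average in step 3 of the algorithm therefore gives

$$\|G-W^T\Omega W\|\lesssim\frac{t(1+\lambda)}{\sqrt n}\lesssim\lambda\varepsilon,\qquad\|\hat L-L\|\lesssim\frac{t^2(1+\lambda)(\sqrt d+\lambda)}{\sqrt n}+\eta^2\lesssim\lambda^2\varepsilon.$$

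For $\lambda\ge1$, the last inequality uses $\sqrt{d/n}\le\lambda\delta$. Hence $F=W^T\Omega W-\gamma\lambda^{-3}L^TL$ satisfies

$$\|\hat F-F\|\lesssim\lambda\varepsilon.\tag{8}$$

**Step 3: the eigengap.** Let $Q$ be the orthonormal polar factor of $W^TU_0$. By (5), $\|WQ-U_0\|\lesssim\varepsilon$. Since $\Delta_iU_0=0$, it follows that $\|LQ\|\lesssim\lambda^2\varepsilon$. Also, since $\|\Omega-I\|\lesssim\lambda$,

$$W^T\Omega WQ=Q+W^T(\Omega-I)WQ=Q(I+\Lambda_0)+O(\lambda\varepsilon).$$

Together with (8), this shows

$$\|\hat FQ-Q(I+\Lambda_0)\|\lesssim\lambda\varepsilon.\tag{9}$$

Take a unit $x$ with $Q^Tx=0$, and put $y=Wx$. Then $U_0^Ty=0$, so

$$x^TFx=1+y^T\bar\Sigma y-\gamma\lambda^{-3}\|Lx\|^2.$$

If $y^T\bar\Sigma y\le\lambda/2$, this is at most $1+\lambda/2$. Otherwise $\|\bar\Sigma y\|\ge\lambda/2$, and (3) with (7) gives

$$\theta\lambda^2/8\le\|Lx\|+r\kappa\lambda\|Lx\|^{1/2}.$$

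Then $\|Lx\|\ge(\theta\lambda/(16r\kappa))^2$. The penalty is thus at least $\kappa\lambda$, and $x^TFx\le1$.

By Courant–Fischer and (8), $\lambda_{r_0+1}(\hat F)\le1+3\lambda/4$. Now (F1) and (9) give $\|\sin\Theta(\mathrm{Eig}_{r_0}(\hat F),Q)\|\lesssim\varepsilon$. The theorem follows from $\|WQ-U_0\|\lesssim\varepsilon$. $\square$

The term $n^{-1/2}$ is at most $\delta$ when $\lambda\le p$. For $\lambda>p$ and bounded $K$, it can be removed. We find directions in which some group has almost no signal, and then correct them by Stein's identity. Blanchard et al. (2006) also use that identity to eliminate a Gaussian component.

**Algorithm 3.** Here $K$ and $\sigma$ are also known, and the data are scaled so that $\sigma=1$.

1. Let $\tilde U$ be the output of Algorithm 2 with $d=p$. If $\lambda$ is below a large constant depending on $K,r,\kappa,\theta$, or if a later step is undefined, return $\tilde U$.
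2. Let $\mathcal E=\mathrm{col}(\mathrm{Eig}_{d_K}(\hat\Omega))$ and $\ell=d_K-r_0$. Call a unit $v\in\mathcal E$ *thin* if
$$\mathrm{ave}_{S_2}\mathbf 1\{|v^TY_i|\le1\}\ge a_0:=\frac{\theta}{8K}\,\mathbb P\big(|\mathcal N(0,1+\kappa)|\le1\big).$$
From a $\lambda^{-1/2}$-net of the unit sphere of $\mathcal E$, choose thin $v_1,\dots,v_\ell$ with the largest Gram determinant.
3. With averages over $S_3$, compute
$$\hat b_j=\big(\mathrm{ave}\,\tilde U^TY_iY_i^T\tilde U\big)^{-1}\frac{\mathrm{ave}\,\tilde U^TY_i\sin(v_j^TY_i)}{\mathrm{ave}\cos(v_j^TY_i)}.$$
4. Output an orthonormal basis $\hat U_0$ of the orthogonal complement in $\mathcal E$ of the vectors $v_j^*=v_j-\tilde U\hat b_j$, $j\in[\ell]$.

For fixed $K,r,\kappa$, the cost is polynomial in $n,p,\lambda$.

**Theorem 2.2 (Guarantee for Algorithm 3).** *Let the parameters lie in $\mathcal P^+$ and let $\lambda\ge p$. There is $C=C(K,r,\kappa,\theta)$ such that, for $t\ge1$ and $n\ge Ct^4$, with probability at least $1-Ce^{-t}$,*

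$$\|\sin\Theta(\hat U_0,U_0)\|\le Ct^2\delta.$$

*Proof of Theorem 2.2.* Constants may now depend on $K$. We have $(n\lambda)^{-1/2}\le\delta\lesssim n^{-1/2}$. By Theorem 2.1, a suitable orthonormal basis $U_0$ of the shared space satisfies $\|\tilde U-U_0\|\lesssim\alpha:=t^2/\sqrt n$. This proves the claim for bounded $\lambda$, so assume $\lambda$ is large. Let $\Pi$ project onto $\mathcal E$. The bounds (4) and (6) remain valid.

**Step 1: $\beta:=\|\Pi^\perp U_0\|\lesssim t\delta$.** We may assume $d_K<p$. Since $\mathrm{rank}\,\hat\Gamma\le d_K$, Weyl's inequality and (4) give $\|\Pi^\perp(\hat\Omega-I)\|\lesssim t\lambda\delta$. Hence $\|\Pi^\perp\hat\Gamma\|\lesssim t\lambda\delta$.

Write the $p\times|S_1|$ data matrix, divided by $|S_1|^{1/2}$, as $U_0A+B+N$. These are its independent shared, group-specific and noise parts. Then

$$\hat\Gamma U_0=U_0AA^T+BA^T,\qquad AA^T\succeq\tfrac\lambda2I,\qquad\|A\|\lesssim\sqrt\lambda.$$

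The $(d_K+1)$-th singular value of the scaled data matrix is at most $\|N\|$. Therefore

$$\|\Pi^\perp B\|\le2\|N\|+\beta\|A\|\lesssim1+\sqrt{p/n}+\beta\sqrt\lambda.$$

The row space of $B$ has dimension at most $Kr$ and is independent of $A$. By (F3), the projection of $A^T$ onto it has norm $O(\sqrt{t\lambda/n})$. Thus

$$\lambda\beta\lesssim t\lambda\delta+\sqrt{t\lambda/n}\,\big(1+\sqrt{p/n}+\beta\sqrt\lambda\big).$$

Absorbing the last term into the left side and using $\lambda\delta\ge\sqrt{p\lambda/n}$ proves the claim.

**Step 2: the thin vectors.** Call a group *heavy* if its proportion in $S_2$ is at least $\theta/(4K)$. For a heavy group, (6) and $\Lambda_k\succeq\lambda I$ give $\|\Pi^\perp U_k\|^2\lesssim t/\sqrt n$. So $\Pi$ moves every unit vector of $\mathcal S_k=\mathrm{col}(U_0,U_k)$ by at most a small constant.

The space $\mathcal H=\{x\in\mathcal E:U_0^Tx=0\}$ has dimension $\ell$. For a unit $x\in\mathcal H$, misalignment on $S_2$ gives $\mathrm{ave}_{S_2}\mathrm{dist}^2(x,\mathcal S_{z_i})\ge\theta/2$. The groups that are not heavy contribute at most $\theta/4$. Hence some heavy $k$ has $\mathrm{dist}(x,\mathcal S_k)\ge\sqrt\theta/2$, and then $\mathrm{dist}(x,\Pi\mathcal S_k)\ge\sqrt\theta/4$.

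Let $v$ be the normalized residual of $x$ after projection onto $\Pi\mathcal S_k$. Then $v\in\mathcal H$, $v\perp\mathcal S_k$ and $v^Tx\ge\sqrt\theta/4$. Repeat with $x$ orthogonal to all earlier vectors $v$. This yields $\ell$ unit vectors with Gram determinant at least $(\theta/16)^\ell$.

Replace each vector by a nearest net point. For large $\lambda$, the determinant stays bounded below. Each new vector has $\mathrm{Var}(v^TY_i)\le1+\kappa$ in its heavy group, so the expectation of its thinness statistic is at least $2a_0$.

Slabs in $\mathcal E$ have bounded VC dimension. By the VC inequality for independent observations, the thinness statistics are uniformly within $O(\sqrt{t/n})\le a_0/2$ of their expectations. So the net points above are thin, and the selected matrix $(v_1,\dots,v_\ell)$ has smallest singular value $\gtrsim1$.

Conversely, each selected $v$ has expected statistic at least $a_0/2$. Since $\mathbb P(|v^TY_i|\le1)\le\mathrm{Var}(v^TY_i)^{-1/2}$, some group of proportion $\gtrsim1$ in $S_2$ has variance $O(1)$ along $v$. The same group has proportion $\gtrsim1$ in $S_3$. With $v$ held fixed, it follows that

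$$h(v):=\mathrm{ave}_{S_3}\mathbb E\cos(v^TY_i)=\mathrm{ave}_{S_3}e^{-\mathrm{Var}(v^TY_i)/2}\gtrsim1.$$

**Step 3: the correction.** Condition on the observations in $S_1\cup S_2$, and let $H=I+U_0^T\Sigma_0U_0\succeq\lambda I$. Stein's identity gives

$$\mathrm{ave}_{S_3}\mathbb E\big[U_0^TY_i\sin(v_j^TY_i)\big]=h(v_j)\,H\,U_0^Tv_j.$$

We have $\|\mathbb E[Y_i\sin(v_j^TY_i)]\|\lesssim\sqrt\lambda$, so $\|U_0^Tv_j\|\lesssim\lambda^{-1/2}$.

By Bernstein's inequality and $\|\tilde U-U_0\|\lesssim\alpha$, the three averages defining $\hat b_j$ equal

$$H+O(\lambda\alpha),\qquad h(v_j)HU_0^Tv_j+O(\sqrt\lambda\,\alpha),\qquad h(v_j)+O(\alpha).$$

Thus $\hat b_j=U_0^Tv_j+O(\alpha/\sqrt\lambda)$ and $\|\hat b_j\|\lesssim\lambda^{-1/2}$. Consequently $\|U_0^Tv_j^*\|\lesssim\alpha/\sqrt\lambda$.

The vectors $v_j^*$ lie in $\mathcal E$, and for large $\lambda$ their matrix still has smallest singular value $\gtrsim1$. Hence $\|\sin\Theta(\hat U_0,U_0)\|\lesssim\beta+\alpha/\sqrt\lambda\lesssim t^2\delta$. $\square$

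## 3 Optimality

For a parameter class $\mathcal Q$, define the minimax radius

$$\mathcal R(\mathcal Q)=\inf\Big\{s:\ \text{some }\hat U_0\text{ has }\sup_{\mathcal Q}\mathbb P\big(\|\sin\Theta(\hat U_0,U_0)\|>s\big)\le\tfrac1{10}\Big\}.$$

Estimators may be randomized and may use $\sigma$ and all numbers defining the class, but not the partition.

**Theorem 3.1 (Lower bounds).** *Let $K\ge2$, $\kappa\ge2$, $\theta\le1/14$, $p\ge r_0+6$ and $n\ge C$. Then:*

*(a) $\mathcal R(\mathcal P^+)\gtrsim1\wedge\delta$. This holds even if the partition is given and consists of two balanced groups.*

*(b) $\mathcal R(\mathcal P^+)\gtrsim1\wedge\lambda^{-2}\sqrt{(K\wedge p)/n}$.*

*(c) If $\lambda\le cK\sqrt{p/n}$, then $\mathcal R(\mathcal P^+)\gtrsim1\wedge\lambda^{-2}\sqrt{p/n}$.*

*(d) If $K\ge n$ and $r\ge3$, then $\mathcal R(\mathcal P^+)\gtrsim n^{-1/2}$.*

Part (a) is the usual PCA bound (see Cai et al., 2013), included for completeness. In (b) and (c) we rotate a shared direction into a group-specific one while randomizing nuisance directions. Song et al. (2026) use this device for two labelled groups. Here the labels are hidden as well, and we bound the Fisher information of the resulting mixture.

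*Proof of Theorem 3.1.* Set $\sigma=1$. Place $r_0-1$ shared directions, with eigenvalue $\lambda$, on known coordinates. These coordinates carry no information and are discarded. One shared direction $u$ remains, also with eigenvalue $\lambda$.

**Part (a).** Give two balanced groups rank-one components on two further coordinates, and put $p'=p-r_0-2\ge4$. The unit ball of $\mathbb R^{p'}$ contains $2^{p'}$ points $x$ at mutual distance at least $1/2$. For $s\le1/2$, let $u_x=(\sqrt{1-s^2\|x\|^2},\,sx)$.

The sines of the pairwise angles lie in $[s/3,3s]$. The pairwise Kullback–Leibler divergences are

$$\frac{n\lambda^2}{2(1+\lambda)}\sin^2\angle(u_x,u_{x'})\le\frac{5ps^2}{\delta^2}.$$

For $s=c(1\wedge\delta)$, Fano's inequality gives testing error at least $1/2$. This proves (a).

**A reduction for the other parts.** We construct priors indexed by an angle $\alpha$. Each gives mass at least $0.99$ to $\mathcal P^+$ and has shared direction $u_\alpha=(\cos\alpha,\sin\alpha)$ in a fixed plane. If the marginal law of the data has Fisher information at most $\mathcal I$ for $\alpha$, then

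$$\mathcal R(\mathcal P^+)\gtrsim1\wedge\mathcal I^{-1/2}.\tag{10}$$

Indeed, the laws at $0$ and $\alpha$ are within total variation $\alpha\sqrt{\mathcal I}/2$. This is at most $0.1$ for $\alpha=(1\wedge\mathcal I^{-1/2})/5$. An estimator with radius below $(\sin\alpha)/2$ would distinguish them with both error probabilities at most $0.11$, which is impossible.

**Parts (b) and (c): the prior.** If $\lambda>1/10$, both parts follow from (a). So assume $\lambda\le1/10$.

Let $w_\alpha=(-\sin\alpha,\cos\alpha)$, $p'=p-r_0-1$ and $J=\max(1,\lfloor(K-1)/2\rfloor)$. Draw $v_1,\dots,v_J$ independently and uniformly from the unit sphere of the remaining $\mathbb R^{p'}$. Draw the labels independently:

* If $K\ge3$, let $b_i=0$ with probability $1/2$. Otherwise let $b_i$ be uniform on $\{\pm v_1,\dots,\pm v_J\}$.
* If $K=2$, let $b_i$ be uniform on $\{\pm v_1\}$.

Set $\Sigma_{z_i}=\lambda(w_\alpha+b_i)(w_\alpha+b_i)^T$. There are at most $K$ groups, and their eigenvalues are $\lambda$ or $2\lambda$.

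With probability at least $0.99$, there are at least $n/4$ disjoint pairs of observations whose group-specific lines form an angle of at least $\pi/4$. The two projectors in such a pair have a sum of norm at most $1+1/\sqrt2$. So the misalignment is at least $(1-1/\sqrt2)/4>1/14$.

**The Fisher information.** Write $Y_i=(\sqrt{1+\lambda}\,X_i,Z_i)$, where $X_i\sim\mathcal N(0,I_2)$. Put

$$x_i=w_\alpha^TX_i,\qquad y_i=u_\alpha^TX_i,\qquad\rho^2=\frac\lambda{1+\lambda},\qquad\tau=1-\rho^2.$$

Then $Z_i=\sqrt\lambda\,\xi_ib_i+g_i$, where $g_i$ is independent standard noise and $\xi_i\mid X_i\sim\mathcal N(\rho x_i,\tau)$. The conditional density $f(Z\mid x)$ of all the $Z_i$ given all the $x_i$ does not depend on $\alpha$. Hence the score is $-\sum_iy_i\,\partial_{x_i}\log f$. The $y_i$ are independent standard normals, independent of $(x,Z)$. By exchangeability,

$$\mathcal I=n\,\mathbb E(\partial_{x_1}\log f)^2.$$

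Let $\mathcal G$ be generated by $(x_i,Z_i)_{i\ge2}$, and let $\phi$ be the standard Gaussian density. Given $\mathcal G$ and $x_1=x$, the density of $Z_1$ is $D(x,z)\phi(z)$, where

$$D(x,z)=\mathbb E_{\xi,b}\exp\big(\sqrt\lambda\,\xi b^Tz-\lambda\xi^2\|b\|^2/2\big).$$

Here $\xi\sim\mathcal N(\rho x,\tau)$, and $b$ is drawn independently from the law of $b_1$ given $\mathcal G$. We have $\partial_{x_1}\log f=\partial_x\log D$. The law of $b$ is symmetric, so Jensen's inequality gives

$$D(x,z)\ge e^{-\lambda(1+x^2)/2}.\tag{11}$$

Let $\langle\cdot\rangle$ denote the average over two independent copies $b,b'$ given $\mathcal G$, and put $s=\lambda b^Tb'$. Gaussian integration and symmetry give

$$\int D(x,z)D(x',z)\phi(z)\,dz=\langle\Phi_s(\rho x,\rho x')\rangle,$$

where

$$\Phi_s(\mu,\mu')=\frac{\cosh(a\mu\mu')\,e^{a'(\mu^2+\mu'^2)/2}}{\sqrt{1-s^2\tau^2}},\qquad a=\frac s{1-s^2\tau^2},\qquad a'=s\tau a.$$

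At $\mu'=\mu$, the mixed derivative $\partial_\mu\partial_{\mu'}\Phi_s$ equals

$$\frac{e^{a'\mu^2}}{\sqrt{1-s^2\tau^2}}\Big[(a+2aa'\mu^2)\sinh(a\mu^2)+(a^2+a'^2)\mu^2\cosh(a\mu^2)\Big].$$

Since $|s|\le1/10$, this is $O(s^2\mu^2e^{\mu^2/8})$. Using $\rho^2\le\lambda$, we obtain

$$\int(\partial_xD)^2\phi\,dz\lesssim\lambda^4\,\langle(b^Tb')^2\rangle\,x^2e^{x^2/8}.$$

Combine this with (11) and integrate over $x\sim\mathcal N(0,1)$. The label of observation 1 is independent of $\mathcal G$ and the $v_j$, so

$$\mathcal I\lesssim n\lambda^4\,\mathbb E\langle(b^Tb')^2\rangle\le n\lambda^4\,\mathcal O,\qquad\mathcal O:=\mathbb E\Big\|\mathbb E\Big[\frac1J\sum_{j=1}^Jv_jv_j^T\,\Big|\,\mathcal G\Big]\Big\|_F^2.\tag{12}$$

By Jensen's inequality, $\mathcal O\le1/J+1/p'\lesssim1/(K\wedge p)$. With (10), this proves (b).

**Below the threshold.** For $K=2$, the hypothesis of (c) implies $\delta\gtrsim1$, so (a) suffices. For $K\ge3$ we show $\mathcal O\lesssim1/p$. The argument adapts the second moment method for spiked models (see Perry et al., 2018).

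Enlarge $\mathcal G$ to $\mathcal G'$ by revealing $v_2,\dots,v_J$ and all $\xi_i$ with $i\ge2$. Also reveal the label of each $i\ge2$ that belongs to one of the groups $\pm v_2,\dots,\pm v_J$. By convexity and symmetry,

$$\mathcal O\le\mathbb E\big\|\mathbb E[v_1v_1^T\mid\mathcal G']\big\|_F^2=\mathbb E\langle R^2\rangle'.$$

Here $R=v^Tv'$, and $\langle\cdot\rangle'$ averages over two independent draws $v,v'$ from the posterior of $v_1$ given $\mathcal G'$.

Let $\mathbb Q$ be the law of the revealed data when $v_1$ is replaced by zero. With $\omega=1/(J+1)$, the likelihood ratio of $v_1=v$ against $\mathbb Q$ is

$$\mathcal L_v=\prod_{i\ge2\text{ with unrevealed label}}\Big[1-\omega+\omega\cosh(\sqrt\lambda\,\xi_iv^TZ_i)\,e^{-\lambda\xi_i^2/2}\Big].$$

For $\xi\sim\mathcal N(0,1)$, the hypothesis of (c) gives

$$\mathbb E_{\mathbb Q}\mathcal L_v\mathcal L_{v'}\le\big(1+\omega^2\,\mathbb E[\cosh(\lambda R\xi^2)-1]\big)^n\le e^{Cn\lambda^2R^2/J^2}\le e^{p'R^2/8}.$$

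Let $\bar{\mathcal L}$ be the prior mean of $\mathcal L_v$. By Cauchy–Schwarz and Bayes' formula,

$$\mathbb E\langle R^2\rangle'=\mathbb E_{\mathbb Q}\big[\bar{\mathcal L}\langle R^2\rangle'\big]\le\big(\mathbb E_{\mathbb Q}[\bar{\mathcal L}^2\langle R^4\rangle']\big)^{1/2}\le\big(\mathbb E_{v,v'}[R^4e^{p'R^2/8}]\big)^{1/2}.$$

In the last expression, $v$ and $v'$ are independent and uniform on the sphere. Since $\mathbb E_{v,v'}R^{2j}\le(2j-1)!!/(p')^j$, that expression is $O(1/p')$. With (10) and (12), this proves (c).

**Part (d).** By (a), we may assume $\lambda\ge1$. In $\mathbb R^5$, take $u=e_1$ and let $P$ project onto $e_1^\perp$. Give each observation its own group, with $\Sigma_i=\lambda(P-v_iv_i^T)$ and $v_i$ independent and uniform on the unit sphere of $e_1^\perp$. The average group projector converges to $3P/4$, so the prior gives mass at least $0.99$ to $\mathcal P^+$. Now rotate the whole model by $\alpha$ in the first two coordinates.

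The observations are i.i.d. under this prior, and the Fisher information does not depend on $\alpha$. At $\alpha=0$, the group-specific signal in $\mathbb R^4$ has density proportional to $\|s\|^{-1}e^{-\|s\|^2/(2\lambda)}$. The trace of its location Fisher information is

$$\lambda^{-1}\,\mathbb E(\chi_3+\chi_3^{-1})^2=6/\lambda,$$

and adding independent noise cannot increase it.

If $f$ is the density of one observation $y$, the rotation score is $\pm(y_1\partial_2\log f-y_2\partial_1\log f)$. Here $y_1\sim\mathcal N(0,1+\lambda)$ is independent of the other coordinates. Therefore

$$\mathcal I\le n\big(12(1+\lambda)/\lambda+2\big)\le26n,$$

and (10) proves (d). $\square$

**Corollary 3.2 (Minimax rates).** *Under the assumptions of Theorem 3.1, rows 1, 2, 3 and 5 of the opening table give the order of both $\mathcal R(\mathcal P)$ and $\mathcal R(\mathcal P^+)$, with constants independent of $K$. Row 4 gives the order of $\mathcal R(\mathcal P^+)$, with constants and minimum sample size depending also on $K$.*

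*Proof of Corollary 3.2.* Take $t$ to be a large constant. We have $n^{-1/2}\le\delta$ for $\lambda\le p$, and $\delta\lesssim n^{-1/2}$ for $\lambda>p$. Also, $\lambda^{-2}\sqrt{p/n}$ is at most $\delta$ for $\lambda\ge1$, and at least $\delta/\sqrt2$ for $\lambda\le1$.

Theorem 2.1(i) now gives the upper bounds in rows 1, 3 and 5. Theorem 2.1(ii) gives row 2, since $d_K\lesssim K\wedge p$. Theorem 2.2 gives row 4. All lower bounds follow from Theorem 3.1. $\square$

## 4 Extensions

**Unbounded condition number**

The statements of Hu (2023) and Song et al. (2026) place no upper bound on the signal eigenvalues. Without the partition, this bound cannot be removed from Theorem 2.1, for any estimator.

**Proposition 4.1.** *Let $r\ge2$, $K\ge4$, $\theta\le1/14$ and $p=r_0+6$. For all large $\kappa$, take $\lambda=\kappa^{-5}$ and $n=\lfloor c\kappa^{24}\rfloor$. Then $\mathcal R(\mathcal P)\ge1/2$, while $\varepsilon_p\le C\kappa^{-2}$. Here $c$ and $C$ do not depend on $\kappa$.*

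*Proof of Proposition 4.1.* The bound on $\varepsilon_p$ is immediate. For the lower bound, set $\sigma=1$ and reduce to one shared direction as before. Take orthonormal $u,w,v$ and $\Sigma_0=\lambda uu^T$. Draw the group components independently and uniformly from the four matrices

$$\lambda(w\pm v)(w\pm v)^T,\qquad\lambda(1+4/\kappa)ww^T,\qquad\lambda(1-4/\kappa)ww^T+\kappa\lambda vv^T.$$

The first two have orthogonal ranges, so this prior gives mass at least $0.99$ to $\mathcal P$. Let $f$ be the density of one observation, and let $f'$ be the density with $u$ and $w$ exchanged.

The two densities have the same covariance. The fourth cumulant of $f$ vanishes whenever an argument is $u$, and

$$T(w,w,v,v)=T(w,w,w,v)=T(w,v,v,v)=0,\qquad T(w,w,w,w)=24\lambda^2/\kappa^2.$$

Let $s$ and $s'$ be the noiseless signals under $f$ and $f'$. Their odd moments vanish, and $\|\mathbb Es^{\otimes j}\|_F^2\le j!\,(C\kappa\lambda)^j$. The same bound holds for $s'$. Jensen's inequality gives $f'\ge\phi/2$. The Hermite expansion then yields

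$$\chi^2(f,f')\le2\sum_{j\ge0}\frac{\|\mathbb Es^{\otimes j}-\mathbb Es'^{\otimes j}\|_F^2}{j!}\le C\big(\lambda^4\kappa^{-4}+(\kappa\lambda)^6\big)\le C\kappa^{-24}.$$

For small $c$, the two laws of the full sample are within total variation $0.1$. Their shared subspaces are at $\sin\Theta$ distance one, which proves the claim. $\square$

**Remaining cases**

Three questions are not settled here.

1. For $\lambda\le1$ inside the window $cK\sqrt{p/n}<\lambda<CK\sqrt{p/n}$, we show only that the rate lies between those of rows 2 and 3.
2. For $\lambda>p$ outside rows 4 and 5, we show only that it lies between $\delta$ and $n^{-1/2}$.
3. We have not determined the optimal dependence on $r,\kappa,\theta$, or how to adapt to these numbers and to $\lambda$.
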